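\documentclass[review]{elsarticle}
\usepackage[a4paper, margin=2cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\biboptions{authoryear}

\newcommand{\vabs}{\widehat{v}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\wall}{\;\big|\;}
\newcommand{\joint}{\;\diamond\;}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem*{maintheorem}{Main Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\begin{frontmatter}
\title{Envy-freeness and the Cost of Monotonicity in Connected Cake-cutting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A cake is to be divided among $n$ agents with additive values. Each agent needs a single interval, and cake may be discarded. Segal-Halevi and Sziklai left open whether, for three or more agents, envy-freeness can be combined with resource-monotonicity (RM) or population-monotonicity (PM). We show that it can, and find the cost up to logarithmic factors. There is an envy-free rule that is both RM and PM and gives every agent at least $1/n^2$ of his total value. Conversely, every envy-free PM rule that is essentially single-valued gives some agent, in some $n$-agent problem, only $O(\log n/n^2)$.

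More generally, fix $\lambda\ge1$ and allow an agent to value another piece up to $\lambda$ times his own. The best share that an essentially single-valued PM rule can then guarantee is $n^{-1-1/\lfloor\lambda\rfloor}$ up to polylogarithmic factors, whether or not RM is also required. Hence no such rule approximates both envy-freeness and proportionality within constant factors. RM alone, for a cake that grows at its right end, is much cheaper: an envy-free RM rule can guarantee $1/(2n+1)$, although for $n\ge3$ it cannot guarantee $1/n$.
\end{abstract}
\end{frontmatter}

\section{Introduction}
Suppose that several groups share a lecture hall, and each needs one uninterrupted period. A group has a good reason to complain if it prefers the period of another group. It has another good reason if a competitor withdraws, or the opening hours are extended, and the new schedule leaves it worse off. \emph{Envy-freeness} (EF) excludes the first complaint. \emph{Population-monotonicity} (PM) and \emph{resource-monotonicity} (RM) exclude the second.

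Either complaint alone can be avoided while giving each of $n$ agents his \emph{proportional} share, $1/n$ of his total value. A cake always has an envy-free partition into intervals \citep{Stromquist1980,Woodall1980}. The rule that gives everyone an interval worth exactly $1/n$ is RM and PM, as was observed by \citet{SHS2018}, who initiated the study of monotonicity with connected pieces. They also found an envy-free RM rule for two agents. They left open the task of combining envy-freeness with monotonicity for three or more.

Since cake may be discarded, the question is a quantitative one. The rule that gives nothing to anyone satisfies all three axioms. What matters is how much a monotonic rule can guarantee to each agent while keeping envy under control.

\subsection{Results}
Call a division \emph{$\lambda$-envy-free} ($\lambda$-EF) if no agent values another piece at more than $\lambda$ times his own. A rule is \emph{essentially single-valued} (ESV) if it determines the utility of each agent, as all the monotonic rules proposed by \citet{SHS2018} do.

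\begin{maintheorem}
Consider cake-cutting with connected pieces, free disposal and an infinite set of potential agents. Fix $\lambda\ge1$ and let $k=\lfloor\lambda\rfloor$.

(a) There is an ESV rule that is $\lambda$-EF, RM and PM, and gives each of $n\geq2$ agents a fraction
\[
\Omega_k\!\left(\frac{1}{n^{1+1/k}\,\log^2 n}\right)
\]
of his total value. For $k=1$, and in particular for exact envy-freeness, the fraction can be made at least $1/n^2$.

(b) For every ESV rule that is $\lambda$-EF and PM, and every $n\ge2$, there is a problem with $n$ agents in which some agent receives only a fraction
\[
O_k\!\left(\frac{(\log n)^{1/k}}{n^{1+1/k}}\right)
\]
of his total value.
\end{maintheorem}

Thus exact envy-freeness is compatible with both monotonicity axioms for any number of agents, but the guarantee must fall short of proportionality by a factor of almost $n$. Tolerating an envy ratio of $1.99$ does not change the exponent. At ratio $2$ the exponent jumps from $2$ to $3/2$, at ratio $3$ to $4/3$, and so on. Part (b) assumes no efficiency, anonymity or continuity.

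The polynomial loss is due to changes in the population. If only RM is required, and the cake grows at its right end, an envy-free rule can guarantee $1/(2n+1)$. Full proportionality is impossible even then, for every $n\ge3$.

Our rules are defined by existence arguments. We claim neither Pareto-efficiency for them nor a finite protocol that implements them.

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:model} gives the definitions. Section~\ref{sec:negative} contains the impossibility results, with one proof deferred to the appendix. Section~\ref{sec:positive} presents the rules. Section~\ref{sec:conclusion} summarizes the bounds and lists open questions.

\section{Related Work}\label{sec:related}
Cake-cutting goes back to \citet{Steinhaus1948}, and monotonicity axioms are surveyed by \citet{Thomson2011}. When pieces may be disconnected there is no trade-off of the kind studied here: the Nash-optimal rule is envy-free, proportional, Pareto-optimal, RM and PM \citep{SHS2019}.

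The closest work is \citet{SHS2018}. They proved that with connected pieces a proportional and Pareto-optimal rule can be neither RM nor PM. They also showed that the relative-equitable rule is proportional, weakly Pareto-optimal and PM, but that rule is not envy-free. For indivisible goods, \citet{Kawase2027} recently showed that envy-freeness up to a fixed number of goods, together with Pareto-optimality, is incompatible with each monotonicity axiom. Both impossibilities disappear when Pareto-optimality is dropped. Ours do not involve it.

Envy-free connected division with free disposal has been studied for a fixed cake and a fixed population. \citet{Arzi2011} showed that discarding cake can increase welfare. \citet{SHA2016} gave a bounded protocol with share $1/2^{n-1}$, and \citet{Aziz2016} gave one with a constant fraction of the proportional share. \citet{Arun2019} computed divisions with a constant envy ratio in polynomial time. Our negative theorem shows that guarantees like the last two cannot be delivered by an ESV population-monotonic rule, regardless of computational cost.

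\subsection{Sources of the techniques}
The negative proof hides a distinguished agent among similar agents in a random subpopulation. This idea was used by \citet{Immorlica2008} to bound cross-monotonic cost-sharing schemes. Using Ramsey's theorem to make a procedure depend only on order is a standard device \citep[e.g.][]{Yao1981}, and our random color sets act as a superimposed code \citep{Kautz1964}. On the positive side, the nested sets of centers in Lemma~\ref{lem:general} are modeled on the distance oracles of \citet{Thorup2005}. The rule of Subsection~\ref{sub:ascending} is the algorithm of \citet{Arun2019}, run in a particular order and taken to a limit.

\section{Model}\label{sec:model}
\subsection{Cake-cutting}
The potential agents are the positive integers $\NN$, and $[m]=\{1,\dots,m\}$. A \emph{problem} consists of:
\begin{itemize}
\item a finite nonempty set $N\subset\NN$ of agents, with $n=|N|$;
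\item a cake $C=[0,c]$;
\item for each $i\in N$, a finite, absolutely continuous measure $\vabs_i$ on $[0,\infty)$ with $\vabs_i(C)>0$.
\end{itemize}
A \emph{division} gives the agents pairwise disjoint intervals $X_i\subseteq C$, which need not cover $C$. Endpoints have no value, so we take pieces of the form $[a,b)$ with $a\le b$. The \emph{utility} of agent $i$ is $\vabs_i(X_i)$, and his \emph{share} is $\vabs_i(X_i)/\vabs_i(C)$. A division is:
\begin{itemize}
\item \emph{proportional} (PROP) if every share is at least $1/n$;
\item \emph{$\lambda$-EF} if $\vabs_i(X_j)\le\lambda\,\vabs_i(X_i)$ for all $i,j\in N$, and \emph{EF} if it is $1$-EF.
\end{itemize}
A \emph{rule} assigns a nonempty set of divisions to each problem. It has one of these properties if all the divisions it returns do. It \emph{guarantees} $s(n)$ if all shares are at least $s(n)$ in all problems with $n$ agents. It is \emph{ESV} if, in each problem, all the divisions it returns give the same utilities.

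\subsection{Monotonicity}
\begin{definition}
(a) An ESV rule is \emph{resource-monotonic} (RM) if no utility decreases when the cake $[0,c]$ is replaced by $[0,c']$ with $c'>c$, the agents and measures being unchanged.

(b) An ESV rule is \emph{population-monotonic} (PM) if no remaining agent's utility decreases when some agents are removed, the cake and the remaining measures being unchanged.
\end{definition}

\begin{remark}\label{rem:setvalued}
These definitions have two extensions to rules that are not ESV. The strong one compares all divisions returned for the two problems \citep{Thomson2011}. Every single-valued selection from such a rule is monotonic, so all our negative results apply to it. The weak one, used by \citet{SHS2018}, only asks that each division for one problem have \emph{some} suitable counterpart for the other. Theorem~\ref{thm:prop} holds for the weak notion too. We do not claim this for Theorem~\ref{thm:negative}. Our rules are ESV and satisfy both notions.
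\end{remark}

\section{Negative Results}\label{sec:negative}
\subsection{Full proportionality is impossible}
\begin{theorem}\label{thm:prop}
For every $n\ge3$, no EF and PROP rule for $n$ agents is RM. No EF and PROP rule is PM, already between four agents and three.
\end{theorem}
\begin{proof}
The agents are Alice and $n-1$ copies of Bob, whose density is $1$ on every cake considered. For an integer $s$ with $0\le s\le n-2$, Alice's value is spread uniformly inside three slices:
\begin{center}
\begin{tabular}{|l||c|c|c|}
\hline
slice & $s+[0.2,\,0.3]$ & $s+[0.9,\,1.1]$ & $s+[1.7,\,1.8]$\\ \hline
total value to Alice & 3 & 4 & 3\\ \hline
\end{tabular}
\end{center}
In a PROP division of $[0,c]$ with $j$ Bobs to the left of Alice, her piece lies in $[jc/n,(j+1)c/n]$.

We first show that for $c=n$, EF and PROP give Alice at least $5$. Her utility is positive, so $j\in\{s,s+1\}$. Let $J$ be the piece of the first Bob to her right if $j=s$, and of the first Bob to her left if $j=s+1$. Every Bob has length at least $1$, so $J\subseteq[s,s+2]$. If $J$ covers the middle slice, Alice has at most $3$ and envies $J$. Otherwise $J$ covers $s+[0.1,1)$ or $s+[1,1.9)$, each of which is worth $5$ to her. So she has at least $5$.

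For RM, take $s=n-2$ and enlarge the cake from $c=n$ to $c'=n+n/(2n-3)$. Then $sc'/n\in s+[\frac13,\frac12]$ and $(s+1)c'/n\in s+[\frac32,\frac53]$. These two points separate Alice's three slices, so PROP leaves her at most $4$.

For PM, take $s=1$ and the cake $[0,4]$. With three Bobs, Alice has at least $5$. With two Bobs we obtain the enlarged problem above for $n=3$, where she has at most $4$.
\end{proof}

An EF division of the entire cake is PROP, so a monotonic EF rule must sometimes discard cake. The rest of the section shows that under PM the loss is much larger than this example suggests.

\subsection{From cakes to words}
Fix an integer $k\ge1$ and an ESV rule that is PM and $\lambda$-EF for some $\lambda<k+1$. Constants in $O(\cdot)$ and $\Theta(\cdot)$ depend only on $k$.

Take the cake $[0,1]$ and the disjoint \emph{cells} $J_m=[1-2^{1-m},1-2^{-m})$, $m\in\NN$. A \emph{word} is a nonempty finite sequence $w=w_1\cdots w_\ell$ of potential agents, also called \emph{letters}. A \emph{factor} is a block of consecutive positions. To \emph{erase} a letter is to delete all its occurrences. A \emph{link} of a letter is a factor that runs from one of its occurrences to the next, both included.

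A \emph{placement} of $w$ is a sequence $m_1<\dots<m_\ell$. It defines a problem whose agents are the letters of $w$. For each $t$, agent $w_t$ has value $1$ spread uniformly on $J_{m_t}$, and agents value nothing else.

\begin{lemma}\label{lem:words}
The letters of every word can be classified as \emph{poor} or \emph{rich} in that word, so that:
\begin{enumerate}
\item[(W0)] Every word has a placement in which the poor letters are exactly the agents with utility at most $1$.
\item[(W1)] If $w'$ is obtained from $w$ by erasing letters, then a letter that is poor in $w'$ is poor in $w$.
\item[(W2)] Call a factor an \emph{obstacle} if some poor letter occurs in it at least $k+1$ times. In every word one can choose a link of each rich letter so that the chosen links are pairwise disjoint and contain no obstacle.
\end{enumerate}
\end{lemma}
\begin{proof}
Ramsey's theorem states that if the $\ell$-element subsets of an infinite set are colored with finitely many colors, then some infinite subset has all its $\ell$-element subsets of one color \citep{Ramsey1930}. Enumerate the words as $w^1,w^2,\dots$, and color each placement by the set of agents with utility at most $1$. We obtain infinite sets $I_1\supseteq I_2\supseteq\cdots$ such that all placements of $w^j$ in $I_j$ have the same color. Let this color be the set of poor letters of $w^j$. This gives (W0).

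For (W1), place $w$ in $I_j$, where $j$ exceeds the indices of both words. Removing the erased agents yields a placement of $w'$ in $I_j$. Now apply PM.

For (W2), take a placement as in (W0) and a division returned by the rule. A rich agent has utility above $1$, so his interval overlaps two consecutive cells of his in positive length. Choose the corresponding link. His piece contains every cell strictly inside it. If the links of two agents intersected, an end of one would lie strictly inside the other, and their pieces would overlap. If a link contained an obstacle, a poor agent would value that piece at $k+1$ or more while having utility at most $1$. This contradicts $\lambda$-EF.
\end{proof}

We want a word with few letters and many disjoint obstacles. A new agent whose cells are separated by these obstacles must then be poor.

\subsection{Templates}
\begin{definition}
A \emph{template} consists of a finite set $Z\subset\NN$, a finite set $\Sigma$ of placeholders called \emph{symbols}, a finite sequence over $Z\cup\Sigma$, and $p$ disjoint factors of it, called \emph{rooms}, that contain only symbols.

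A \emph{cast} is an injection $f:\Sigma\to\NN\setminus Z$. It is \emph{valid} if, in the word obtained by substituting $f(x)$ for each symbol $x$, every room is an obstacle. A template is \emph{sound} if it has infinitely many valid casts with pairwise disjoint ranges.
\end{definition}

Several casts can share the letters in $Z$. Let $f_1,\dots,f_m$ be valid casts with disjoint ranges. Outside the rooms, replace each symbol $x$ by $f_1(x)\cdots f_m(x)$. Replace each room $F$ by the $m$ strings $f_1(F),\dots,f_m(F)$, called \emph{bricks}, in an order that may depend on the room. Before, between and after the bricks, insert any \emph{new letters}, meaning letters outside $Z$ and the ranges of the casts. We call the resulting word a \emph{superposition}.

\begin{lemma}\label{lem:bricks}
Erase from a superposition some of the new letters and the entire ranges of some of the casts (possibly none). In the resulting word, every remaining brick is an obstacle.
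\end{lemma}
\begin{proof}
Suppose $f_i$ remains. Erasing everything except $Z$ and the range of $f_i$ gives the word in the definition of validity of $f_i$. Now apply (W1).
\end{proof}

The next lemma is the main step of the impossibility proof.

\begin{lemma}\label{lem:double}
If there is a sound template with $p$ rooms and sets $Z,\Sigma$, then there is a sound template with $2p$ rooms and sets $Z',\Sigma'$ such that
\[
|\Sigma'|=O\big(p^{k/(k+1)}\big),\qquad |Z'|\le|Z|+O\big(|\Sigma|\log 2p\big).
\]
\end{lemma}

The proof is in \ref{app:double}. The following example explains the idea.

\begin{example}
Let $k=1$ and take new symbols $1,\dots,M$, where $M$ is a large constant multiple of $r$. Form $r$ classes of $r$ sites each. Each class draws a random label $a\in[M]$, and all its sites read
\[
1\cdots(a-1)\wall a\cdots M\;1\cdots a\wall(a+1)\cdots M .
\]
The bars are walls made of bricks of the old template, and further bricks separate the sites. With $O(\log r)$ casts, the walls can be built so that those of any one class can be erased while all other walls still contain a brick.

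After this erasure, the sites of that class read $1\cdots M\,1\cdots M$, and the word no longer reveals their label $a$. At most $r$ rich symbols have their links in these sites, and at most $r-1$ have them elsewhere. So $a$ is poor with probability at least $1-2r/M$. By (W1) it stays poor when the walls return, and then the factor between the two walls is an obstacle. In this way $O(r)$ new symbols create a number of rooms of order $r^2$.
\end{example}

\subsection{The bound}
\begin{theorem}\label{thm:negative}
For every integer $k\ge1$ there is a constant $\beta_k$ with the following property. If an ESV rule is PM and $\lambda$-EF with $\lambda<k+1$, then for every $n\ge2$ there is a problem with $n$ agents, cake $[0,1]$ and piecewise-constant densities in which some agent's share is at most $\beta_k(\ln n)^{1/k}/n^{1+1/k}$.
\end{theorem}
\begin{proof}
Take $k+1$ symbols and write the block $1\,2\cdots(k+1)$ a total of $k+1$ times. Under any cast, every link crosses one of the $k$ boundaries between blocks. By (W2) at most $k$ letters are rich, so the whole word is an obstacle. This is a sound template with one room and $Z=\emptyset$.

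Let $\gamma=k/(k+1)$. Applying Lemma~\ref{lem:double} $\ell$ times gives a sound template with $2^\ell$ rooms and
\[
|\Sigma|=O(2^{\gamma\ell}),\qquad |Z|\le\sum_{j<\ell}O\big((j+1)2^{\gamma j}\big)=O\big((\ell+1)2^{\gamma\ell}\big).
\]
Superpose $\ell+1$ valid casts, and insert one new letter, Alice, before every brick. The word has at most $\alpha(\ell+1)2^{\gamma\ell}$ distinct letters, where $\alpha$ depends only on $k$. Every link of Alice contains a brick, so she is poor by Lemma~\ref{lem:bricks} and (W2). In the placement given by (W0), her utility is at most $1$ and her total value is $(\ell+1)2^\ell$.

Given a large $n$, take the largest $\ell$ with $\alpha(\ell+1)2^{\gamma\ell}\le n$. Add agents with uniform density until there are $n$. By PM, Alice does not gain. We have $\ell=\Theta(\ln n)$ and $2^\ell=\Theta\big((n/\ln n)^{1+1/k}\big)$, which gives the bound. Small $n$ are covered by increasing $\beta_k$.
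\end{proof}

\begin{corollary}
For no constants $\lambda\ge1$ and $\delta>0$ is there an ESV, PM, $\lambda$-EF rule that guarantees $\delta/n$. In particular, an ESV and PM rule that always partitions the entire cake into intervals has an unbounded envy ratio.
\end{corollary}
\begin{proof}
The first statement follows from Theorem~\ref{thm:negative}. For the second, a $\lambda$-EF division of the entire cake gives every agent a share of at least $1/(\lambda n)$.
\end{proof}

\section{Positive Results}\label{sec:positive}
\subsection{\textbf{Reserve rule: EF+RM+PM}}
It is tempting to promise each agent the best utility that he has in any EF division. These promises are monotonic, but they may not be jointly feasible, since intervals taken from different divisions can overlap. We therefore consider only divisions in which every agent has spare intervals in reserve.

\begin{definition}
A vector $u\in\mathbb{R}_+^N$ is a \emph{$K$-fold profile} if $C$ contains $Kn$ pairwise disjoint intervals, $K$ of them assigned to each agent, such that each agent $i$ values each of his own intervals at exactly $u_i$ and each of the other intervals at most at $u_i$. The \emph{$K$-fold target} $t_i$ is the maximum of $u_i$ over all $K$-fold profiles.
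\end{definition}

\begin{lemma}\label{lem:targets}
(a) The maximum exists, and $t_i\ge\vabs_i(C)/(Kn)>0$.

(b) The target $t_i$ does not decrease when the cake is enlarged, when other agents are removed, or when $K$ is decreased.
\end{lemma}
\begin{proof}
(a) Replace each agent by $K$ clones. Any finite set of agents with absolutely continuous measures has an EF partition of the whole cake into intervals \citep{Stromquist1980,Woodall1980}. In such a partition, clones have equal utilities, and each share is at least $1/(Kn)$. This gives a $K$-fold profile with the required values. The conditions in the definition are closed conditions on the endpoints of the intervals, and values are continuous in the endpoints. So the set of $K$-fold profiles is compact.

(b) The intervals witnessing a profile still witness it in a larger cake. They also do so, for the remaining agents, after the superfluous intervals are discarded.
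\end{proof}

For each agent $i$, fix a $K$-fold profile $u^i$ with $u^i_i=t_i$, and a family $\mathcal F^i$ of $Kn$ intervals witnessing it. By the definition of the targets,
\begin{equation}\label{eq:safe}
\vabs_j(I)\le u^i_j\le t_j\qquad\text{for all } i,j\in N \text{ and } I\in\mathcal F^i .
\end{equation}

The \emph{reserve rule} takes $K=n$ and returns all EF divisions in which each agent $i$ has utility $t_i$.

\begin{theorem}\label{thm:reserve}
The reserve rule is well defined, ESV, EF, RM and PM, and it guarantees $1/n^2$.
\end{theorem}
\begin{proof}
Give agent $i$ the list of his own $n$ intervals in $\mathcal F^i$. Repeat the following step. Among all intervals on the remaining lists, take one with the leftmost right endpoint and allocate it to the owner of that list. Delete his list, and delete the leftmost interval from every other list.

Each list consists of disjoint intervals, so every interval that remains lies to the right of the allocated one. A list loses one interval per step, so all $n$ agents are served. Agent $i$ receives utility $t_i$, and by \eqref{eq:safe} nobody envies him. Thus the rule is well defined, and it is ESV and EF by definition. RM, PM and the guarantee follow from Lemma~\ref{lem:targets}.
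\end{proof}

\subsection{\textbf{Scaled reserve rule: $k$-EF+RM+PM}}
If each agent settles for $1/k$ of his target, far fewer reserves are needed. For an integer $k\ge1$, put
\[
q=\lceil n^{1/k}\rceil,\qquad \ell=\lceil\ln 2n\rceil,\qquad K=3k(k+1)\,q\,\ell^2 .
\]
The \emph{scaled reserve rule} uses the $K$-fold targets. It returns all divisions such that
\begin{equation}\label{eq:scaled}
\vabs_i(X_i)=t_i/k\quad\text{and}\quad \vabs_j(X_i)\le t_j\qquad\text{for all } i,j\in N.
\end{equation}

\begin{lemma}\label{lem:general}
A division satisfying \eqref{eq:scaled} exists.
\end{lemma}
\begin{proof}
Say that $i$ \emph{supports $j$ at level $h$} if $u^i_j\ge h\,t_j/k$. Every agent supports himself at level $k$, and supports everyone at level $0$.

\emph{Step 1: centers.} We choose nonempty sets $N=A_k\supseteq\dots\supseteq A_1$ with $|A_h|\le q^h$ and the following property for $2\le h\le k$. If more than $q\ell$ members of $A_h$ support an agent $j$ at level $h-1$, then so does some member of $A_{h-1}$. Given $A_h$, draw $q^{h-1}$ of its members independently and uniformly. A fixed subset of size above $q\ell$ is missed with probability at most $e^{-\ell}\le1/(2n)$. There are at most $n$ subsets to hit, so a suitable $A_{h-1}$ exists.

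The \emph{level} of $j$ is the least $h\ge1$ such that some member of $A_h$ supports $j$ at level $h$. Fix one such member as the \emph{center} of $j$. Then:
\begin{equation}\label{eq:few}
\text{if $j$ has level $h$, at most $q\ell$ members of $A_h$ support $j$ at level $h-1$.}
\end{equation}
For $h\ge2$ this follows from the minimality of $h$. For $h=1$ it holds because $|A_1|\le q$.

\emph{Step 2: candidates.} Let $j$ have level $h$ and center $i$. Each of the $K$ intervals $[a,b)$ assigned to $j$ in $\mathcal F^i$ is worth at least $ht_j/k$ to him. Choose $a<a'\le a''\le b$ with
\[
\vabs_j([a,a'))=t_j/k,\qquad \vabs_j([a,a''))=h\,t_j/k .
\]
Call $[a,a')$ a \emph{candidate} of $j$, with level $h$, center $i$ and \emph{extension} $[a,a'')$. By \eqref{eq:safe}, it suffices to choose pairwise disjoint candidates, one for each agent.

We claim that every point $z$ lies in at most $B=kq\ell$ candidates. Consider the candidates of one level $h$ that contain $z$. They have distinct centers, because each $\mathcal F^i$ consists of disjoint intervals. Take one whose extension ends first. Let it be the candidate $[a,a')$ of agent $j$, with extension $[a,a'')$. Every extension under consideration contains $[z,a'')$, and hence contains $[a',a'')$, which is worth $(h-1)t_j/k$ to $j$. By \eqref{eq:safe}, all their centers support $j$ at level $h-1$. By \eqref{eq:few} there are at most $q\ell$ of them. Summing over the $k$ levels proves the claim.

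\emph{Step 3: selection.} Order the candidates of each agent $j$ from left to right, and keep every $(k+1)$-th. This leaves him $3B\ell$ candidates. The cake between the left endpoints of two of them is worth at least $(k+1)t_j/k>t_j$ to him. So by \eqref{eq:safe}, no candidate of any agent contains two of these left endpoints.

Mark each kept candidate independently with probability $1/B$. A candidate \emph{survives} if it is marked and no other marked candidate contains its left endpoint. Survivors are pairwise disjoint. Each kept candidate survives with probability at least $\frac1B(1-\frac1B)^{B-1}\ge\frac1{3B}$. For the kept candidates of one agent, these events depend on disjoint sets of marks, so they are independent. Hence an agent has no survivor with probability at most $e^{-\ell}\le1/(2n)$. With positive probability every agent has one.
\end{proof}

\begin{theorem}\label{thm:scaled}
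For every integer $k\ge1$, the scaled reserve rule is ESV, $k$-EF, RM and PM, and it guarantees
\[
\frac{1}{3k^2(k+1)\,n\,\lceil n^{1/k}\rceil\,\lceil\ln2n\rceil^2}.
\]
\end{theorem}
\begin{proof}
The rule is well defined by Lemma~\ref{lem:general}, and it is ESV and $k$-EF by \eqref{eq:scaled}. Since $K$ is nondecreasing in $n$, Lemma~\ref{lem:targets} gives RM, PM and the guarantee $1/(kKn)$.
\end{proof}

Theorems~\ref{thm:negative}, \ref{thm:reserve} and \ref{thm:scaled} together prove the Main Theorem.

\begin{remark}
The proofs for both reserve rules use only that the old cake is contained in the new one. They apply equally to a cake that grows at both ends.
\end{remark}

\begin{remark}
One may let $k=\lceil\log_2 2n\rceil$ depend on $n$. Both $k$ and $K$ are then nondecreasing in $n$, so the rule is still RM and PM. Its envy ratio is $O(\log n)$ and it guarantees $\Omega(1/(n\log^5n))$.
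\end{remark}

\subsection{\textbf{Ascending rule: EF+RM}}\label{sub:ascending}
The cakes $[0,c]$ form a chain, whereas populations do not. Along a chain, an existing division can be improved step by step.

\begin{theorem}\label{thm:ascending}
For cakes that grow at the right end, there is a single-valued rule that is EF and RM and guarantees $1/(2n+1)$.
\end{theorem}
\begin{proof}
Fix $\eta>0$ and start with empty pieces, written $[0,0)$. A \emph{claim} of agent $i$ is an unallocated interval $[a,b)\subseteq C$ that starts at the left end of a maximal unallocated interval and is worth $\vabs_i(X_i)+\eta$ to him. While there is a claim, take one with the smallest $b$, breaking ties by the smallest $i$. That agent releases his piece and receives $[a,b)$. Each step raises a utility by $\eta$, so the process stops.

By the minimality of $b$, each agent $j$ values the new piece at most at $\vabs_j(X_j)+\eta$. Utilities never fall, so $\vabs_j(X_i)\le\vabs_j(X_j)+\eta$ holds throughout. At the end the same bound holds for each of the at most $n+1$ maximal unallocated intervals. Hence $\vabs_j(C)\le(2n+1)(\vabs_j(X_j)+\eta)$.

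Since the smallest $b$ is always chosen, the run on $[0,c]$ is an initial part of the run on $[0,c']$ for $c'>c$. So for fixed $\eta$ the final utilities are nondecreasing in $c$.

Fix one free ultrafilter on $\NN$, to be used for all problems. Run the process with $\eta=1/m$ for each $m\in\NN$, and take the limits of the endpoints along the ultrafilter. The limits exist because $C$ is compact. They preserve disjointness and, by continuity of values, all the weak inequalities above, including those between different cakes. The limit divisions form the required rule.
\end{proof}

\section{Conclusion and Future Work}\label{sec:conclusion}
Table~\ref{tab:summary} collects the bounds.

\begin{table}[h!]
\centering
\begin{tabular}{|l|c|c|}
\hline
\textbf{Requirements} & \textbf{Attainable share} & \textbf{Limit on every rule}\\ \hline
EF+RM & $1/(2n+1)$ & $1/n$ unattainable for $n\ge3$\\ \hline
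EF+PM, with or without RM & $1/n^2$ & $O(n^{-2}\log n)$\\ \hline
$\lambda$-EF+PM, with or without RM & $\Omega_k(n^{-1-1/k}/\log^2n)$ & $O_k(n^{-1-1/k}(\log n)^{1/k})$\\ \hline
\end{tabular}
\caption{Guarantees of ESV rules with connected pieces and free disposal. Here $k=\lfloor\lambda\rfloor$, and RM refers to growth at the right end.}\label{tab:summary}
\end{table}

The exponents under PM are determined, but the logarithmic gaps remain. In particular, we do not know whether an ESV rule that is EF and PM can guarantee $\omega(1/n^2)$. The constants in Theorem~\ref{thm:negative} are large, so the best guarantees for small populations are also open. Under RM alone, the best constant fraction of the proportional share is between $1/2$ and $1$ asymptotically. Finally, it would be useful to find monotonic rules with similar guarantees that can be computed with finitely many queries.

\appendix
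\section{Proof of Lemma \ref{lem:double}}\label{app:double}
Define the constants
\[
\varepsilon=2^{-k}/k^2,\qquad D=(k+1)2^{3k+3},\qquad \theta=\varepsilon^{k-1}2^{-k-1}.
\]
Let $r$ be the least positive integer with $\theta D^{k-1}r^{k+1}\ge2p$, and let $M=Dr$. Let $d$ be the least positive integer with
\begin{equation}\label{eq:d}
kM^k(1-2^{-k-1})^d\le2^{-k-1}.
\end{equation}
Then $M=O(p^{1/(k+1)})$ and $d=O(\log2p)$. The new symbols are the tuples $x=(x_1,\dots,x_k)$ in $\Sigma'=[M]^k$, so $|\Sigma'|=O(p^{k/(k+1)})$.

We build a random word with many sites. Many of the sites have an \emph{owner} that occurs $k+1$ times in a factor without walls. We then show that suitable erasures hide the identity of the owner, so that he is often poor.

\subsection{The random word}
Take a forest with $r$ roots, at depth $1$, in which every node of depth less than $k$ has $M$ children. The leaves have depth $k$. There are at most $kM^k$ nodes. A \emph{configuration} $\omega$ gives each node $\nu$:
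\begin{itemize}
\item a state, \emph{open} or \emph{closed};
\item a \emph{label} $a(\nu)\in[M]$ and a set $Q(\nu)\subseteq[M]$;
\item a set of \emph{colors} $S(\nu)\subseteq[d]$.
\end{itemize}
In a \emph{random configuration} the roots are closed, each other node is closed with probability $\varepsilon$, and the labels and sets are uniform. All these choices are independent.

\paragraph{Sites}
A configuration defines a \emph{site} for each leaf. This is a sequence of possibly empty strings, called \emph{segments}. Consecutive segments are separated by a \emph{joint} ($\diamond$) or a \emph{wall} ($|$), and each wall belongs to a node. Let $\mu_1,\dots,\mu_k$ be the path from a root to the leaf. Start with $k+1$ segments $1\,2\cdots M$, separated by $k$ joints. For $g=k,k-1,\dots,1$, perform the following two operations. When stage $g$ starts, each segment consists of tuples $(x_g,\dots,x_k)$ sorted by $x_g$.

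\emph{Closing.} If $\mu_g$ is open, do nothing. If $\mu_g$ is closed and some deeper node of the path is open, turn every joint into a wall of $\mu_g$. If $\mu_g,\dots,\mu_k$ are all closed, there are at this point exactly $g$ joints, and they join $g+1$ consecutive segments. Write these segments as $L_iA_iR_i$ for $0\le i\le g$, where the three parts hold the tuples with $x_g<a(\mu_g)$, $x_g=a(\mu_g)$ and $x_g>a(\mu_g)$. Replace them by
\[
L_0\wall A_0R_0L_1\joint A_1R_1L_2\joint\cdots\joint A_{g-1}R_{g-1}L_gA_g\wall R_g .
\]
This has two new walls, which belong to $\mu_g$, and $g-1$ joints. For $g=1$ it reads $L_0\,|\,A_0R_0L_1A_1\,|\,R_1$. In all cases, closing leaves the order of the tuples and of the older walls unchanged.

\emph{Lifting} (only if $g>1$). Let $Q^*=Q(\mu_g)$ if $\mu_g$ is closed, and $Q^*=\{a(\mu_g)\}$ if it is open. Replace each segment by the concatenation of $|Q^*|$ copies of it, one for each $\tau\in Q^*$ in increasing order. In copy $\tau$, every tuple gets the new first coordinate $x_{g-1}=\tau$.

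After stage $1$, the site is \emph{pruned}. Say that a symbol $x$ \emph{matches at depth $g$} in this site if $\mu_g$ is closed and $x_g=a(\mu_g)$. We keep $x$ in the site if the set of depths at which it matches is empty or of the form $\{1,\dots,h\}$. Otherwise we delete it from this site.

\begin{claim}\label{cl:site}
(a) A site has at most $k$ joints and at most $2k$ walls. It has no joints if $\mu_1$ is closed.

(b) A symbol that matches at no depth occurs at most once in each segment.

(c) Suppose that all $\mu_g$ are closed and that $a(\mu_g)\in Q(\mu_{g+1})$ for all $g<k$. Then the part between the two walls of $\mu_1$, called the \emph{zone}, contains no wall, and contains $k+1$ occurrences of the \emph{owner} $(a(\mu_1),\dots,a(\mu_k))$.
\end{claim}
\begin{proof}
(a) The number of joints starts at $k$ and never increases. At most two walls are created for each joint lost. Closing at a closed root leaves no joint.

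(b) We show by induction that no segment repeats a tuple that matches at none of the depths processed so far. This holds initially. It is preserved by lifting and by turning joints into walls. In the remaining case of closing, the tuples in the parts $A_i$ match. Without them the new segments are $L_0$, $R_{i-1}L_i$ and $R_g$, and $R_{i-1}$ and $L_i$ have no tuple in common.

(c) By induction, when stage $g$ starts, the joined segments contain $k+1$ occurrences of $(a(\mu_g),\dots,a(\mu_k))$. These lie in $A_0,\dots,A_g$, and so between the two new walls. For $g>1$, the copy $\tau=a(\mu_{g-1})$ made in the lifting continues the induction. The owner matches at every depth, so he is not pruned.
\end{proof}

\paragraph{Assembling the sites}
Take $r$ copies of the site of each leaf. This gives $r^2M^{k-1}=D^{k-1}r^{k+1}$ sites, which is at most $bp$ for an integer $b$ depending only on $k$. Distribute them among the $p$ rooms of the given template, at most $b$ to a room, in a way that does not depend on $\omega$.

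Fix $2kb(d+1)$ valid casts of the given template with disjoint ranges. Give each of the colors $0,1,\dots,d$ to $2kb$ of them and to their bricks. Let $Z'$ be the union of $Z$ and the ranges of these casts. Then $|Z'|\le|Z|+O(|\Sigma|\log2p)$.

Define $W(\omega)$ by superposing these casts, with each room filled as follows. Write its sites in a fixed order, each preceded by a brick of color $0$. Replace each wall of a node $\nu$ by one brick of each color in $S(\nu)$, in increasing order of color. Joints are not written. Always use the first unused brick of the required color in that room, in a fixed order of the casts. By Claim~\ref{cl:site}(a) there are enough bricks. Put the unused bricks at the end of the room, in the same fixed order.

Thus $W(\omega)$ is a sequence over $Z'\cup\Sigma'$. Until the last paragraph of the proof, fix an injection $f:\Sigma'\to\NN\setminus Z'$ and identify each symbol with its image. Then $W(\omega)$ is a superposition whose new letters are symbols.

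\subsection{Views}
Let $\omega$ be a configuration with exactly one open root $\rho$. Call a symbol $x$ \emph{suspect} in $\omega$ if, for some $2\le g\le k$, there is a path $\rho=\mu_1,\dots,\mu_g$ such that
\[
\mu_i\text{ is open and }a(\mu_i)=x_{i-1}\ \text{ for }2\le i<g,\qquad\text{and}\qquad \mu_g\text{ is closed and }a(\mu_g)=x_g .
\]
Let $U=(U_1,\dots,U_{k-1})$ be subsets of $[M]$, and let $E\subseteq[d]$. The \emph{view} $V(\omega,U,E)$ is obtained from $W(\omega)$ by erasing:
\begin{itemize}
\item the ranges of all casts whose color is in $E$;
\item all symbols $x$ with $x_g\notin U_g$ for some $g<k$;
\item all symbols that are suspect in $\omega$.
\end{itemize}
If $S(\nu)\not\subseteq E$ for every closed node $\nu$, let $H(\omega,U,E)$ be the set of symbols that occur in the view and are rich in it. Otherwise let $H(\omega,U,E)=\emptyset$. Neither $V$ nor $H$ depends on the label of $\rho$, or on the sets $Q$ and $S$ of open nodes.

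\begin{claim}\label{cl:rich}
$|H(\omega,U,E)|\le(k+1)M^k/D$.
\end{claim}
\begin{proof}
We may assume that $S(\nu)\not\subseteq E$ for every closed $\nu$. Then every wall retains a brick in the view, and the bricks of color $0$ remain as well. They are obstacles by Lemma~\ref{lem:bricks}. Choose links as in (W2). The link of a rich symbol $x$ lies in one site and crosses no wall.

Suppose this site is under a closed root $\rho'$. It has no joints, so $x$ occurs twice in one segment. By Claim~\ref{cl:site}(b), $x$ matches at some depth. It was not pruned, so $x_1=a(\rho')$. There are at most $rM^{k-1}$ such symbols in total.

Suppose the site is under $\rho$. No symbol matches at depth $1$, so the unpruned symbols match nowhere. By Claim~\ref{cl:site}(b), the link crosses a joint. There are $rM^{k-1}$ sites under $\rho$, each with at most $k$ joints, and disjoint links cannot cross the same joint.

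Altogether $|H|\le(k+1)rM^{k-1}=(k+1)M^k/D$.
\end{proof}

\subsection{Hiding an owner}
Let $\omega$ be a configuration with all roots closed, and fix a leaf with path $\nu_1,\dots,\nu_k$. Define $\omega'$ from $\omega$ by making $\nu_1,\dots,\nu_k$ open and, for $g\ge2$, giving $\nu_g$ the label that $\nu_{g-1}$ has in $\omega$. Below, $a$, $Q$ and $S$ refer to $\omega$. With $\triangle$ denoting symmetric difference, put
\[
o=(a(\nu_1),\dots,a(\nu_k)),\qquad
U_g=\big([M]\setminus Q(\nu_{g+1})\big)\,\triangle\,\{a(\nu_g)\},\qquad
E=\bigcup_{g=1}^kS(\nu_g).
\]
Call the leaf \emph{successful} if:
\begin{enumerate}
\item[(i)] $\nu_1,\dots,\nu_k$ are closed in $\omega$;
\item[(ii)] $a(\nu_g)\in Q(\nu_{g+1})$ for all $g<k$;
\item[(iii)] $o$ is not suspect in $\omega'$;
\item[(iv)] $S(\nu)\not\subseteq E$ for every node $\nu$ off the path;
\item[(v)] $o\notin H(\omega',U,E)$.
\end{enumerate}

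\begin{claim}\label{cl:hide}
If (i) and (ii) hold, then $V(\omega',U,E)$ can be obtained from $W(\omega)$ by erasing letters. If the leaf is successful, the zones of its $r$ sites are obstacles in $W(\omega)$.
\end{claim}
\begin{proof}
Erase from $W(\omega)$ the letters listed in the definition of $V(\omega',U,E)$, and call the other letters \emph{visible}. The walls of $\nu_1,\dots,\nu_k$ use only colors in $E$. So they disappear, and they do not affect the placement of the visible bricks. It therefore suffices to show that in each site the sequence of visible symbols and of walls of the other nodes is the same for $\omega$ and $\omega'$.

Consider a site whose path $\mu_1,\dots,\mu_k$ shares exactly its first $h$ nodes with $\nu_1,\dots,\nu_k$. If $h=0$, the site is identical in the two configurations. Let $h\ge1$. The stages $g>h$ are identical. At a stage $g\le h$, closing in $\omega$ only adds walls of $\nu_g$ and changes joints, and closing in $\omega'$ does nothing. For $2\le g\le h$, condition (ii) gives
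\[
Q(\nu_g)\cap U_{g-1}=\{a(\nu_{g-1})\}.
\]
So of the copies made by lifting in $\omega$, only the copy $\tau=a(\nu_{g-1})$ can give visible symbols. This is the one copy made in $\omega'$. Hence the two sequences agree before pruning, and their visible symbols satisfy $x_g=a(\nu_g)$ for all $g<h$.

It remains to compare the pruning of such a symbol $x$. If $h<k$, then $x$ does not match at depth $h+1$, since otherwise the path $\nu_1,\dots,\nu_h,\mu_{h+1}$ would make it suspect in $\omega'$. In $\omega$, it matches at depths $1,\dots,h-1$ and possibly at $h$. In $\omega'$, it matches at none of the depths $1,\dots,h$. So in both configurations it is kept if and only if it matches at no depth greater than $h$. This condition is the same in both, which proves the first statement.

Now let the leaf be successful. By (ii) and (iii), $o$ is visible, and by Claim~\ref{cl:site}(c) it occurs in $W(\omega)$, hence in the view. By (iv) and (v) it is poor in the view. By (W1) it is poor in $W(\omega)$. Claim~\ref{cl:site}(c) then shows that the zones are obstacles.
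\end{proof}

\begin{claim}\label{cl:prob}
For a random configuration and an independent uniformly random leaf, the probability of success is at least $\theta$.
\end{claim}
\begin{proof}
Fix the root $\rho=\nu_1$ of the leaf. Condition (i) has probability $\varepsilon^{k-1}$, and we condition on it. Then (ii) has probability $2^{-(k-1)}=4\cdot2^{-k-1}$. It suffices to show that each of (iii), (iv) and (v) fails with probability at most $2^{-k-1}$.

\emph{Condition (iii).} A path $\mu_1,\dots,\mu_g$ that makes $o$ suspect ends in a node that is closed in $\omega'$. So it shares exactly $h$ nodes with $\nu_1,\dots,\nu_k$, for some $1\le h<g$. For given $h$ and $g$ there are at most $M^{g-h}$ such paths. Each needs $g-h$ prescribed labels and a closed last node, and these data are independent of $o$. So each pair $(h,g)$ contributes probability at most $\varepsilon$. The total is at most $k^2\varepsilon/2=2^{-k-1}$.

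\emph{Condition (iv).} For a node $\nu$ off the path, each color lies in $S(\nu)\setminus E$ independently with probability $2^{-k-1}$. The bound follows from \eqref{eq:d}.

\emph{Condition (v).} We compare with a reference experiment in which the following are drawn independently:
\begin{itemize}
\item a random configuration $\omega^\circ$, with labels $a^\circ$, in which $\rho$ is then made open;
\item uniform subsets $U^\circ_1,\dots,U^\circ_{k-1}$ of $[M]$, and a union $E^\circ$ of $k$ independent uniform subsets of $[d]$;
\item a uniform leaf under $\rho$, with path $\mu_1,\dots,\mu_k$, and a uniform $y\in[M]$.
\end{itemize}
Put $H^\circ=H(\omega^\circ,U^\circ,E^\circ)$ and $\xi=(a^\circ(\mu_2),\dots,a^\circ(\mu_k),y)$. Let $G$ be the event that $\mu_2,\dots,\mu_k$ are open. Its probability is $(1-\varepsilon)^{k-1}\ge1/2$.

Conditioned on $G$, the pair $(H^\circ,\xi)$ has the same distribution as $(H(\omega',U,E),o)$ conditioned on (i). Indeed, in both experiments the leaf is uniform, its path is open, and the nodes off the path have their original distribution. The first $k-1$ coordinates of $o$ are the labels of $\nu_2,\dots,\nu_k$ in $\omega'$. They are independent and uniform, and the last coordinate of $o$ plays the role of $y$. Whatever the labels are, the sets $U_g$ are independent and uniform, and $E$ is an independent union of $k$ uniform sets. The sets $Q(\nu_g)$ and $S(\nu_g)$ affect $H$ only through $U$ and $E$. Consequently, (v) fails with probability at most $2\Pr[\xi\in H^\circ]$.

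Let $\pi$ be the distribution of $\xi$ given $(\omega^\circ,U^\circ,E^\circ)$. Then $\mathbb E\sum_x\pi(x)^2$ is the probability that two independent draws of the leaf and of $y$, in the same $\omega^\circ$, give the same $\xi$. Reveal the two paths and their labels one depth at a time. At each depth $g\ge2$, the two nodes coincide with conditional probability at most $1/M$. If they differ, their labels coincide with probability $1/M$. The two values of $y$ coincide with probability $1/M$. Hence $\mathbb E\sum_x\pi(x)^2\le2^{k-1}/M^k$. By the Cauchy--Schwarz inequality and Claim~\ref{cl:rich},
\[
\Pr[\xi\in H^\circ]\le\mathbb E\sqrt{|H^\circ|\sum_x\pi(x)^2}
\le\sqrt{\frac{(k+1)2^{k-1}}{D}}=2^{-k-2}.
\]
So (v) fails with probability at most $2^{-k-1}$.
\end{proof}

\subsection{The new template}
By Claim~\ref{cl:prob}, there is a configuration $\omega$ in which at least a fraction $\theta$ of the leaves are successful. These leaves have at least $\theta D^{k-1}r^{k+1}\ge2p$ sites. Choose $2p$ of them. Their zones are disjoint and contain only symbols, and by Claim~\ref{cl:hide} they are obstacles. So $W(\omega)$, with these zones as rooms, is a template with sets $Z',\Sigma'$ for which $f$ is a valid cast.

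This template may depend on $f$. However, $Z'$ and $\Sigma'$ do not, and there are only finitely many choices of a configuration and of $2p$ sites. Apply the argument to infinitely many injections $f$ with pairwise disjoint ranges. Infinitely many of them yield the same template, and that template is sound. \qed

\end{document}
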